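# DOMINATION WITH FASTER RATES OF SMOOTH (NON-)NORMALIZED ASSOCIATED-KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

We ask how much a univariate associated-kernel density estimator can be improved if its mean integrated squared error may not increase at any square-integrable density. The kernel is assumed to have bounded mass and a smooth nondegenerate mode, as do the lognormal, Weibull, gamma, Gumbel, logistic and Gaussian kernels. The estimator may be normalized or not. Its bandwidth may be selected by any rule from a grid of polynomial size in the usual consistency range.

Given an arbitrary competing method, we construct an estimator whose risk never exceeds that of the kernel estimator, whatever the density and the sample size. At bounded densities satisfying an edge condition, its risk is also at most $1+o(1)$ times that of the competitor run on $n-o(n)$ observations, plus $O(\log^4 n/n)$. The edge condition is automatic for convolution kernels on the line. Thus the Gaussian estimator, cross-validated on such a grid, is dominated by an estimator which converges polynomially faster at every density with three square-integrable derivatives. Histograms, in contrast, cannot be improved at all. For a fixed kernel, an unbounded support and at least three observations, they are the only admissible associated-kernel estimators.

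*MSC2020 subject classifications:* Primary 62G07, 62C15; secondary 62G20.

*Keywords and phrases:* Admissibility, asymmetric kernel, bandwidth selection, normalizing constant, oracle inequality.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with probability density function (pdf) $f$ on an open interval $\mathbb T\subseteq\mathbb R$. An associated kernel assigns to a target $x\in\mathbb T$ and a bandwidth $h$ a pdf $K_{x,h}$, which concentrates at $x$ as $h\to0$. It gives two estimators,
$$
\widetilde f_{n,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad 
\widehat f_{n,h}=\frac{\widetilde f_{n,h}}{C_{n,h}},\qquad\text{where } C_{n,h}=\int_{\mathbb T}\widetilde f_{n,h}(x)\,dx. \tag{1.1}
$$

Esstafa, Kokonendji and Ngô [9] compare them through the risk $R(\delta,f)=\mathbb E_f\|\delta-f\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathbb T)$. Their Proposition 3.9 states that, on a compact support and for each $\varepsilon>0$, the risk of the normalized version is eventually below that of the other one plus $\varepsilon$. A fixed $\varepsilon$ cannot order two risks that both tend to zero. The exact form of the question uses the following notion.

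**DEFINITION 1.1.** *Let $\mathcal F$ be the set of all pdfs in $L^2(\mathbb T)$. An estimator $\delta'$ dominates $\delta$ if $R(\delta',f)\le R(\delta,f)$ for all $f\in\mathcal F$, with strict inequality for some $f$. An estimator that is not dominated is admissible.*

The classical dominations repair a visible defect. Glad, Hjort and Ushakov [10] improve estimates that are not pdfs, which does nothing for $\widehat f_{n,h}$. Cline [5] shows that a convolution kernel is admissible among kernels exactly when its Fourier transform takes values in $[0,1]$, as the Gaussian one does.

Yet nonnegative kernels are slow at very smooth densities; see Bertin et al. [2] and Ouimet [14] for the minimax theory of Dirichlet and gamma kernels. A faster method may be worse at other densities. Aggregation, as in Rigollet and Tsybakov [15], limits this loss, but it leaves a positive remainder and so gives no domination.

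We show that no loss need be accepted. Under Assumptions (A1)–(A3) below, Theorem 3.3 gives an estimator that is nowhere worse than (1.1). At regular densities it is, up to a nearly parametric remainder, as good as any method named in advance. To our knowledge, no domination of this kind was known, even for the Gaussian kernel with a deterministic bandwidth.

Slowness alone does not explain this. Histograms are slower still, and they are admissible (Theorem 3.4). In the Gaussian sequence model, the analogue of a kernel estimator multiplies the coordinates by summable weights in $[0,1)$. It is the unique Bayes rule for a proper Gaussian prior, and so is admissible too; compare Cohen [6].

The proof has two parts. First, we turn a failure of Kolmogorov's cycle criterion for reversibility [12] into a risk reduction that is only polynomially small, whatever the bandwidth selector. Second, this reduction pays for the errors of a test that decides when to switch to the competitor.

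Several ingredients have precedents. Eaton [7] links admissibility with reversible chains, through recurrence. West [17] examines whether kernel estimates can be coherent predictive densities. Block structures like that of Theorem 3.4 appear for admissible linear estimators of Poisson means in Brown and Farrell [4], and for exchangeable urn schemes in Berti et al. [1] and Sariev and Savov [16]. We also use the box-counting argument of Erdős [8] and the stepwise Bayes argument of Johnson [11] and Brown [3].

Section 2 gives the assumptions and examples. Section 3 states the results, and Section 4 applies them to rates of convergence. The longer proofs are in Section 5.

## 2. Assumptions and settings

Kernels and estimators are jointly measurable. Put $\kappa_h(z)=\int_{\mathbb T}K_{x,h}(z)\,dx$, so that $C_{n,h}=n^{-1}\sum_i\kappa_h(X_i)$. Bandwidths lie in an interval $(0,h_0]$ with $h_0<1$.

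**(A1)** There is $\bar\kappa\ge1$ such that $0<\kappa_h(z)\le\bar\kappa$ and $\int_{\mathbb T}K_{x,h}^2(z)\,dx<\infty$ for all $z\in\mathbb T$ and all $h$.

**(A2)** There are $\alpha,r>0$ with the following properties. For each $x\in\mathbb T$, as $(y,h)\to(x,0)$,
$$
h^\alpha K_{y+h^\alpha u,\,h}(y+h^\alpha v)\longrightarrow L_x(v-u)\quad\text{in }C^3([-r,r]^2)\text{ as a function of }(u,v), \tag{2.1}
$$
where $L_x(0)>0$, $L_x'(0)=0$ and $L_x''(0)<0$. Moreover, $\sup_{x\in W,\,z\in\mathbb T}K_{x,h}(z)=O(h^{-\alpha})$ for each compact $W\subset\mathbb T$.

**(A3)** The bandwidth $\widehat h$ is any measurable function of the sample with values in a deterministic finite set $H_n$. We have $\max H_n\to0$. For some $a\geq0$ and all large $n$, $|H_n|\le n^a$ and $nh^\alpha\ge1$ for all $h\in H_n$.

Since the limit (2.1) is joint in $(y,h)$, the map $x\mapsto L_x$ is continuous and the convergence is uniform on compact sets. Integrating (2.1) in $u$ at $v=0$ gives
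$$
\liminf_{h\to0}\ \inf_{z\in W}\kappa_h(z)>0\qquad\text{for each compact }W\subset\mathbb T. \tag{2.2}
$$

To treat both estimators in (1.1) together, let $\omega_h=1$ in the unnormalized case and $\omega_h=\kappa_h$ in the normalized case. Write
$$
\delta_n^h(x)=\frac{\sum_iK_{x,h}(X_i)}{\sum_i\omega_h(X_i)},\qquad \delta_n=\delta_n^{\widehat h},\qquad f(W)=\int_Wf .
$$

Domination will hold on all of $\mathcal F$. The comparison with the competitor needs some regularity. Let
$$
\Lambda_n(z)=\max_{h\in H_n}\ \sup_{x\in\mathbb T}\frac{K_{x,h}(z)}{\min\{1,\kappa_h(z)\}}.
$$

**DEFINITION 2.1.** *For $B\ge1$ and a compact interval $W_0\subset\mathbb T$, let $\mathcal F(B,W_0)$ consist of the pdfs with $f\le B$, $f(W_0)\ge1/B$ and*
$$
\mathbb E_f\big[\Lambda_n(X_1)\mathbf 1\{\Lambda_n(X_1)>Bn\}\big]\le Bn^{-2}\qquad\text{for all }n\ge B. \tag{2.3}
$$
*A pdf is regular if it belongs to one of these classes.*

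**EXAMPLE 2.2.** The following kernels satisfy (A1) and (A2).

1. *Convolution kernels* $K_{x,h}(z)=h^{-1}K((z-x)/h)$ on $\mathbb R$, where $K$ is a bounded pdf, is $C^3$ near $0$, and has $K(0)>0=K'(0)>K''(0)$. These include the Gaussian, logistic, Gumbel and Epanechnikov kernels. Here $\alpha=1$, $L_x=K$ and $\kappa_h=1$. Since $\Lambda_n\le n\|K\|_\infty$, every bounded pdf is regular.

2. *Lognormal and Weibull kernels* on $(0,\infty)$:
$$
K_{x,h}(z)=\frac{\exp\{-\frac12(h^{-1}\log(z/x)-h)^2\}}{zh\sqrt{2\pi}},\qquad 
K_{x,h}(z)=\frac{(z/x)^{1/h}\exp\{-(z/x)^{1/h}\}}{zh}.
$$
Here $\alpha=1$, and $\kappa_h$ equals $e^{-h^2/2}$ and $\Gamma(1-h)$ respectively. The limits $L_x(t)$ are the $\mathcal N(0,x^2)$ density and $x^{-1}\exp(t/x-e^{t/x})$. In both cases $K_{x,h}(z)\le1/(zh)$, so bounded pdfs vanishing near $0$ are regular. If $\min H_n\ge n^{-1/2}$, boundedness and $f(z)=O(z^5)$ at $0$ suffice.

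3. *Gamma kernel* on $(0,\infty)$: $K_{x,h}(z)=h^{-1}p_{z/h}(x/h)$, where $p_\lambda(t)=e^{-\lambda}\lambda^t/\Gamma(1+t)$. Here $\alpha=1/2$, and $L_x$ is the $\mathcal N(0,x)$ density by Stirling's formula. The function $p_\lambda$ is unimodal, is at most $1$, and sums to $1$ over the nonnegative integers. Hence $\kappa_h\le2$.

   For a lower bound, integrate $p_\lambda$ over $t\le1/(1+\log(1/\lambda))$ when $\lambda\le1$, and over $[\lambda,\lambda+\sqrt\lambda]$ otherwise. This gives $1/\kappa_h(z)=O(1+\log_+(1/z))$. So every bounded pdf is regular when $\min H_n\ge n^{-1/2}$.

In items 2 and 3, the left side of (2.1) is holomorphic in $(u,v)$ and converges uniformly on a fixed complex bidisc. This gives the convergence of its derivatives.

## 3. Results on (non-)normalized estimators

### 3.1. A uniform risk reduction

Call a bounded function $A(x_1,\dots,x_n;y)$ *neutral* if it is a finite sum of bounded functions, each of which changes sign when $y$ is exchanged with one particular $x_j$. For such a function, $\mathbb E_f\langle A(X_1,\dots,X_n;\cdot),f\rangle=0$ for every $f$. Therefore, for any statistic $G\ge0$,
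$$
\|\delta-A\|^2\le\|\delta\|^2-G\ \text{ for all samples}\quad\Longrightarrow\quad R(\delta-A,f)+\mathbb E_fG\le R(\delta,f)\ \text{ for all }f\in\mathcal F. \tag{3.1}
$$

Such corrections can be built from cycles of length three. For a function $P$ on $\mathbb T^2$, write $P_{ij}=P(y_i,y_j)$ and
$$
D(y_1,y_2,y_3)=P_{12}P_{23}P_{31}-P_{21}P_{32}P_{13},\qquad S(y_1,y_2,y_3)=P_{23}P_{31}+P_{13}P_{32}+P_{13}P_{23}.
$$

**LEMMA 3.1.** *Let $\pi\ge0$ be a symmetric function on $\mathbb T^3$ such that $\pi DS$ is integrable in $y_3$ and $\pi DSP_{12}$ is integrable in $(y_2,y_3)$. Then $A(y_1,y_2)=\int\pi DS\,dy_3$ is antisymmetric, and*
$$
\int A(y_1,y_2)P(y_1,y_2)\,dy_2=\frac12\iint\pi D^2\,dy_2\,dy_3 .
$$

PROOF. The function $D$ is alternating and $S$ is symmetric in $(y_1,y_2)$, so $A$ is antisymmetric. Expanding the products gives
$$
P_{12}S(y_1,y_2,y_3)-P_{13}S(y_1,y_3,y_2)=D(y_1,y_2,y_3).
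$$
Multiply by $\pi D$ and integrate over $(y_2,y_3)$. Exchanging $y_2$ and $y_3$ shows that the two terms on the left contribute equally. $\square$

The key step is the following quantitative consequence. Its exponent does not depend on the bandwidth selector.

**PROPOSITION 3.2.** *Assume (A1)–(A3). There is $q=q(a)>0$ with the following property. For each compact interval $W\subset\mathbb T$ and all $n$ beyond some $n_W$, there is an estimator $\delta_n^W$, equal to $\delta_n$ unless $X_1,X_2,X_3\in W$, such that*
$$
R(\delta_n^W,f)\le R(\delta_n,f)-n^{-q}f(W)^3\qquad\text{for all }f\in\mathcal F.
$$

### 3.2. Domination with a prescribed risk

Put $m_n=n-\lceil n/\lceil\log n\rceil\rceil$, so that $m_n/n\to1$.

**THEOREM 3.3.** *Assume (A1)–(A3). For each $m$, let $g_m$ be any $L^2(\mathbb T)$-valued estimator based on $m$ observations. There are estimators $f_n^*$, which are pdfs whenever they differ from $\delta_n$, with the following properties.*

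*(i) For every $n$ and every $f\in\mathcal F$, we have $R(f_n^*,f)\le R(\delta_n,f)$. Moreover, there are $n_0$ and compact intervals $W_n$ increasing to $\mathbb T$, all independent of $f$, such that*
$$
R(f_n^*,f)\le R(\delta_n,f)-n^{-q-3}f(W_n)^3\qquad\text{for all }n\ge n_0\text{ and }f\in\mathcal F.
$$

*(ii) For each class $\mathcal F(B,W_0)$ there are $C$ and $n_1$ such that, for all $n\ge n_1$ and all $f$ in the class,*
$$
R(f_n^*,f)\le\Big(1+\frac C{\log n}\Big)R(g_{m_n},f)+\frac{C\log^4n}{n}.
$$

The construction uses neither $B$ nor $W_0$. In the normalized case, $f_n^*$ is always a pdf.

### 3.3. The exceptional role of histograms

Fix the bandwidth and omit it from the notation. Call $K$ a *histogram kernel* if, up to null sets, $\mathbb T$ has a countable partition into Borel sets $B_j$ of finite positive length such that $K_x=\mathbf 1_{B_j}/|B_j|$ for $x\in B_j$. The two estimators in (1.1) then coincide. The next result does not use (A1)–(A3).

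**THEOREM 3.4.** *(i) For any $\mathbb T$ and $n$, an estimator whose risk is nowhere larger than that of a histogram equals that histogram almost everywhere.*

*(ii) Let $\mathbb T$ be unbounded and $n\ge3$. Suppose that each $K_x$ is a pdf on $\mathbb T$, and that $0<\kappa(z)<\infty$ and $\int_{\mathbb T}K_x^2(z)\,dx<\infty$ for all $z$. Then either estimator in (1.1) is admissible if and only if $K$ is a histogram kernel.*

Part (i) shows that (A2) cannot simply be dropped from Theorem 3.3. Part (ii) shows that, under its assumptions, normalization never makes an inadmissible estimator admissible.

## 4. An application to rates of convergence

**COROLLARY 4.1.** *Assume (A1)–(A3), and let $k\ge3$ be an integer. There are estimators $f_n^*$ satisfying Theorem 3.3(i) such that*
$$
\frac{R(f_n^*,f)}{R(\delta_n,f)}=O\big(n^{\frac1{2k+1}-\frac15}\big)\longrightarrow0
$$
*at every regular $f$ in the Sobolev space $H^k(\mathbb T)$ for which*
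$$
\liminf_{n\to\infty}\ n^{4/5}\min_{h\in H_n}R(\delta_n^h,f)>0. \tag{4.1}
$$
*Condition (4.1) holds at every regular $f$ for the convolution and lognormal kernels of Example 2.2. It holds at every regular $f$ for any kernel satisfying (A1)–(A2) if $\max_{h\in H_n}h^\alpha=O(n^{-1/5})$.*

PROOF. Let $g_m$ be the projection estimator on piecewise polynomials of degree less than $k$, with cells of length $b\asymp m^{-1/(2k+1)}$. Its integrated variance is $O(1/(mb))$ and its squared bias is $O(b^{2k})$. Theorem 3.3 then gives $R(f_n^*,f)=O(n^{-2k/(2k+1)})$. Inequality (5.11) below and (4.1) give $R(\delta_n,f)\ge cn^{-4/5}$, which proves the first claim.

To check (4.1), put $\xi(z)=K_{\cdot,h}(z)-\omega_h(z)f$. By (2.1), $\|\xi(z)\|^2\ge ch^{-\alpha}$ for $z\in W_0$ and small $h$. The function $\mathbb EK_{\cdot,h}(X_1)$ is at most $B$ and has integral at most $\bar\kappa$, so $\|\mathbb E\xi(X_1)\|$ is bounded. Hence
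$$
R(\delta_n^h,f)\ge\bar\kappa^{-2}\,\mathbb E\Big\|\frac1n\sum_i\xi(X_i)\Big\|^2\ge\frac{c}{nh^\alpha}.
$$
This proves the last claim. For the convolution and lognormal kernels, it remains to show that the squared bias is at least $ch^4$.

For a convolution kernel this follows from Plancherel's formula, because the characteristic function $\chi$ of $K$ satisfies $1-\operatorname{Re}\chi(t)\ge ct^2$ near $0$.

For the lognormal kernel, let $\psi$ be the pdf of $\log X_1$ and $\phi_h$ the $\mathcal N(0,h^2)$ density. Then $\mathbb E\widehat f_{n,h}(x)=x^{-1}(\phi_h*\psi)(\log x)$ and $\widetilde f_{n,h}=e^{-h^2/2}\widehat f_{n,h}$. On the logarithmic scale, the two biases divided by $h^2$ converge as distributions to $\psi''/2$ and $(\psi''-\psi)/2$. Neither limit vanishes for a pdf $\psi$, which gives the bound. $\square$

**REMARK 4.2.** The exponent $q$ and the threshold $n_0$ produced by the proofs are very large. The theorem describes what is possible, and we do not propose $f_n^*$ for samples of ordinary size. We do not treat selectors ranging over a continuum of bandwidths. Nor does Theorem 3.3 cover kernels without a smooth nondegenerate mode, such as the uniform kernel and the generalized extreme value kernel of [9].

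## 5. Proofs of Proposition 3.2 and of Theorems 3.3 and 3.4

Below, $c$ and $C$ are positive constants that may change from line to line.

We start with a computation used twice. Fix $h$ and all observations except the third. Let $P(y,y')$ be the estimate at $y'$ when the third observation is $y$. For three points $y_1,y_2,y_3$, put
$$
K_j=K_{y_j,h},\qquad v(z)=(K_1(z),K_2(z),K_3(z)),\qquad w=\sum_{i\ne3}v(x_i).
$$
Then $P_{ij}=\rho_i\{w_j+K_j(y_i)\}$, where $1/\rho_i=\omega_h(y_i)+\sum_{l\ne3}\omega_h(x_l)$. The normalization therefore factors out of the cycle:
$$
D=\rho_1\rho_2\rho_3\,\Delta(w), \tag{5.1}
$$
where
$$
\begin{aligned}
\Delta(w)={}&\{w_2+K_2(y_1)\}\{w_3+K_3(y_2)\}\{w_1+K_1(y_3)\}\\
&-\{w_1+K_1(y_2)\}\{w_2+K_2(y_3)\}\{w_3+K_3(y_1)\}.
\end{aligned}
$$
The cubic terms in $w$ cancel. The quadratic part of $\Delta$ is
$$
Q(w)=\beta_1w_2w_3+\beta_2w_3w_1+\beta_3w_1w_2, \tag{5.2}
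$$
with $\beta_1=K_1(y_3)-K_1(y_2)$, $\beta_2=K_2(y_1)-K_2(y_3)$ and $\beta_3=K_3(y_2)-K_3(y_1)$. Denote its polarization by $\mathcal B(w,w')=Q(w+w')-Q(w)-Q(w')$.

### Proof of Proposition 3.2

Constants may depend on $W$ and on the kernel, and $n$ is large. Divide $W$ into $n^2$ intervals of equal length. Fix one of them, $I$, and fix arbitrary $x_4,\dots,x_n\in\mathbb T$. For $\mathbf x=(x_1,x_2,x_3)\in I^3$, write $\delta(\mathbf x;y)$ for the value of $\delta_n$ at $y$. Assumptions (A1)–(A3) and (2.2) give $c/n\le\delta(\mathbf x;y)\le Cn^2$ for $y\in I$. Hence
$$
n^{-3}\le\delta(\mathbf x;y)\le n^3\qquad\text{on }I^3\times I. \tag{5.3}
$$

*Step 1: a cycle defect on every separated box.* Fix $h\in H_n$. Let $(y_1,y_2,y_3)$, $(z_1,z_2,z_3)$ and $(z_1',z_2',z_3')$ be triples in $I$, each having mutual distances at least $\sigma>0$. We claim that, for every $U\in\mathbb R^3$,
$$
\max_{i,j}\big|\Delta\big(U+v(z_i)+v(z_j')\big)\big|\ge c\,\sigma^{10}. \tag{5.4}
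$$

Rescale as in (2.1) around a point $x\in I$. This increases distances and multiplies $\Delta$ by $h^{3\alpha}\le1$, so it suffices to prove (5.4) after rescaling. The rescaled interval has length at most $|W|/n$.

Put $\lambda=-L_x''(0)$, which is bounded above and away from zero on $W$. For $j=2,3$, put $F_j=(K_j-K_1)/(y_j-y_1)$. By (A2), uniformly on the rescaled interval,
$$
K_1'=o(1),\qquad K_1''=-\lambda+o(1),\qquad F_j'=\lambda+o(1),\qquad F_j''=O(1).
$$
With square brackets denoting divided differences,
$$
\frac{\beta_1}{y_3-y_2}-\frac{\beta_2}{y_1-y_3}
=(y_2-y_1)\big(K_1[y_1,y_2,y_3]-F_2[y_1,y_3]\big)
=(y_2-y_1)\Big(-\frac{3\lambda}2+o(1)\Big).
$$
Thus $\max(|\beta_1|,|\beta_2|)\ge c\sigma^2$. Exchanging the labels of $y_1$ and $y_2$ only changes the sign of $\Delta$, so we may assume that $|\beta_1|\ge c\sigma^2$.

Let $\Omega_j$ be the determinant of the matrix with rows $(1,K_1(z_i),K_j(z_i))$, $i=1,2,3$. Expansion along the last column gives $\Omega=\sum_it_iv(z_i)$, where $\sum_it_i=0$ and $|t_i|\le C$. Clearly $\Omega_1=0$. With $\mathcal V(z)=(z_2-z_1)(z_3-z_1)(z_3-z_2)$, we have for $j=2,3$
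$$
\begin{aligned}
\Omega_j&=\mathcal V(z)(y_j-y_1)\big(K_1[z_1,z_2]\,F_j[z_1,z_2,z_3]-K_1[z_1,z_2,z_3]\,F_j[z_1,z_2]\big)\\
&=\mathcal V(z)(y_j-y_1)\big(\lambda^2/2+o(1)\big).
\end{aligned}
$$
Define $t'$ and $\Omega'$ in the same way from $z'$. Since $\Delta$ is quadratic and both sets of coefficients sum to zero, $U$ disappears from the following combination:
$$
\begin{aligned}
\sum_{i,j}t_it_j'\,\Delta\big(U+v(z_i)+v(z_j')\big)&=\mathcal B(\Omega,\Omega')=\beta_1(\Omega_2\Omega_3'+\Omega_3\Omega_2')\\
&=\beta_1\mathcal V(z)\mathcal V(z')(y_2-y_1)(y_3-y_1)\big(\lambda^4/2+o(1)\big).
\end{aligned}
$$
The absolute value of the right side is at least $c\sigma^{10}$. This proves (5.4).

*Step 2: the selector is constant on many boxes.* Let $D_{x_1,x_2}$ and $S_{x_1,x_2}$ be the functions $D$ and $S$ built from $P(y,y')=\delta(x_1,x_2,y;y')$, now with the data-driven bandwidth.

For some $h\in H_n$, the set $E=\{\mathbf x\in I^3:\widehat h=h\}$ has relative volume at least $n^{-a}$. Draw nine independent uniform points $z_i,z_j',y_l$ in $I$, where $i,j,l\in\{1,2,3\}$. By Jensen's inequality, applied once in each coordinate, all 27 points $(z_i,z_j',y_l)$ belong to $E$ with probability at least $n^{-27a}$.

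Take $\sigma=|I|n^{-27a}/36$. The probability that two points of the same triple are closer than $\sigma$ is at most $18\sigma/|I|=n^{-27a}/2$. So, with probability at least $n^{-27a}/2$, both (5.1) and (5.4) apply, with $U=\sum_{i\ge4}v(x_i)$ and $\rho_l\ge1/(\bar\kappa n)$. On that event,
$$
\max_{i,j}|D_{z_i,z_j'}(y_1,y_2,y_3)|\ge cn^{-3}\sigma^{10}.
$$
These nine variables have the same law. Hence
$$
|I|^{-5}\int_{I^5}D_{x_1,x_2}^2(y_1,y_2,y_3)\ge c\,n^{-27a-6}\sigma^{20}\ge c\,n^{-46-567a}. \tag{5.5}
$$

*Step 3: spreading the gain.* The bound (5.5) concerns a Lebesgue average, whereas $f$ may concentrate where $D$ is small. We therefore spread the gain over all of $I^3$. For $\mathbf x\in I^3$ and $y\in I$, set
$$
A_0(\mathbf x;y)=\int_I(D_{x_1,x_2}S_{x_1,x_2})(x_3,y,y')\,dy',\qquad 
G_0(\mathbf x)=\frac12\iint_{I^2}D^2_{x_1,x_2}(x_3,y,y')\,dy\,dy'.
$$
By Lemma 3.1 with $\pi=\mathbf 1_{I^3}$, the function $A_0$ is antisymmetric in $(x_3,y)$, and $\int_IA_0\delta\,dy=G_0$.

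Let $\mathbf x^{j,y}$ be $\mathbf x$ with $x_j$ replaced by $y$. For $j=1,2,3$, define
$$
A_j(\mathbf x;y)=\frac{G_{j-1}(\mathbf x^{j,y})-G_{j-1}(\mathbf x)}{n^3|I|},\qquad 
G_j(\mathbf x)=\frac1{n^6|I|}\int_IG_{j-1}(\mathbf x^{j,y})\,dy .
$$
Each $A_j$ is antisymmetric in $(x_j,y)$. By (5.3) and $G_{j-1}\ge0$, we have $\int_IA_j\delta\,dy\ge G_j-G_{j-1}$. The function $G_3$ is constant, and equals $n^{-18}$ times the average of $G_0$ over $I^3$.

Put $A=A_0+A_1+A_2+A_3$ and $q_1=69+567a$. By (5.5) and (5.3), for every $\mathbf x\in I^3$ and all large $n$,
$$
\int_IA(\mathbf x;y)\delta(\mathbf x;y)\,dy\ge G_3\ge n^{-q_1},\qquad \int_IA^2(\mathbf x;y)\,dy\le n^{30}.
$$

Use these formulas for every $I$ and every $(x_4,\dots,x_n)$. Put $A=0$ unless $x_1,x_2,x_3,y$ lie in a common interval $I$. The resulting function is measurable, bounded and neutral.

Let $\delta_n^W=\delta_n-n^{-q_1-30}A$. When $X_1,X_2,X_3$ lie in a common interval,
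$$
\|\delta_n^W\|^2\le\|\delta_n\|^2-n^{-2q_1-30}.
$$
This event has probability $\sum_If(I)^3\ge n^{-4}f(W)^3$, and outside it $\delta_n^W=\delta_n$. Now (3.1) gives the proposition with $q=2q_1+34$. $\square$

### Proof of Theorem 3.3

Choose compact intervals $W_n$ increasing to $\mathbb T$ so slowly that Proposition 3.2 applies to $W_n$ for all large $n$. For $n$ below a threshold $n_0$, which will not depend on $f$, take $f_n^*=\delta_n$. For the other $n$, put
$$
V=\lceil\log n\rceil,\qquad M=\log^2n,\qquad \ell=(q+a+11)\log n .
$$

*Step 1: a switching test.* Split the indices into folds $J_1,\dots,J_V$ whose sizes differ by at most one. Let $\delta_v^h$ be the kernel estimator computed without fold $v$. Then
$$
\delta_n^h=\sum_v\theta_v^h\delta_v^h,\qquad 
\theta_v^h=\frac{\sum_{i\notin J_v}\omega_h(X_i)}{(V-1)\sum_i\omega_h(X_i)}\le\frac1{V-1},\qquad\sum_v\theta_v^h=1 .
$$
Compute $g_{m_n}$ from the first $m_n$ observations outside $J_v$. Let $\gamma_v$ be its $L^2$ projection on the closed convex set $\{0\le g\le M,\ \int g\le1\}$. Define
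$$
\varphi_v^h=\min(\delta_v^h,M)-\gamma_v,\qquad 
U_v^h=\frac1{|J_v|}\sum_{i\in J_v}\Big\{\varphi_v^h(X_i)+\frac{\varphi_v^h(X_i)^2}{2M}\Big\}+\frac{2M\ell}{|J_v|}.
$$

Given the observations outside $J_v$, the variables $t_i=\varphi_v^h(X_i)/(2M)$, $i\in J_v$, are independent and lie in $[-1/2,1/2]$. On that interval, $e^{-t-t^2}\le1-t$ and $e^{t+t^2}\le1+t+4t^2$. By the exponential Markov inequality, for any $f$, each of the two bounds
$$
0\le U_v^h-\langle\varphi_v^h,f\rangle\le\frac2M\int(\varphi_v^h)^2f+\frac{4M\ell}{|J_v|} \tag{5.6}
$$
fails with probability at most $e^{-\ell}$. So each holds simultaneously for all $v$ and all $h\in H_n$, except with probability at most $n^{-q-10}$.

Omit the superscript when $h=\widehat h$, and set
$$
\varphi=\sum_v\theta_v\varphi_v,\qquad T_n=\|\varphi\|^2-2\langle\varphi,\delta_n\rangle+2\sum_v\theta_vU_v .
$$
The statistic $T_n$ satisfies
$$
\|\delta_n-\varphi-f\|^2-\|\delta_n-f\|^2=T_n-2\sum_v\theta_v\big(U_v-\langle\varphi_v,f\rangle\big). \tag{5.7}
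$$
Let $\mathcal S$ be the event that $T_n\le0$ and at least $V$ observations lie in $W_n$. Define
$$
\delta_n^{\mathcal S}=\delta_n-\mathbf 1_{\mathcal S}\,\varphi,\qquad 
\delta_n^\circ=(1-n^{-2})\,\delta_n^{\mathcal S}+n^{-2}\delta_n^{W_n}.
$$

*Step 2: making the estimate a pdf.* If fewer than three observations lie in $W_n$, then $\delta_n^\circ=\delta_n$, and we put $f_n^*=\delta_n$. Otherwise we use a projection, in the spirit of [10].

If $\mathbb T$ is bounded, $f_n^*$ is the projection of $\delta_n^\circ$ on the closed convex set $\mathcal F$. If $\mathbb T$ is unbounded, project on $\{g\ge0,\ \int g\le1\}$ and spread the missing mass uniformly over a fixed subinterval $J$ of length $3n^{q+6}$. Projection does not increase the loss, and spreading adds at most $3/|J|$ to it.

Write $p=f(W_n)$. At least three observations lie in $W_n$ with probability at most $n^3p^3$. By convexity of the loss,
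$$
R(f_n^*,f)\le(1-n^{-2})R(\delta_n^{\mathcal S},f)+n^{-2}R(\delta_n^{W_n},f)+n^{-q-3}p^3. \tag{5.8}
$$

*Step 3: proof of (i).* On $\mathcal S$, the difference (5.7) is nonpositive unless a lower bound in (5.6) fails. Even then it is at most $4M$, since $U_v\ge-M$ and $\langle\varphi_v,f\rangle\le M$. Also $\mathbb P_f(\mathcal S)\le(np)^V$. Therefore
$$
R(\delta_n^{\mathcal S},f)\le R(\delta_n,f)+4M\min\{n^{-q-10},(np)^V\}.
$$
When $V\ge q+10$, the minimum is at most $n^{-q-4}p^3$: use its first term if $p\ge n^{-2}$, and its second term otherwise. Proposition 3.2 and (5.8) now yield
$$
R(f_n^*,f)\le R(\delta_n,f)-\big(n^{-q-2}-n^{-q-3}-4Mn^{-q-4}\big)p^3 .
$$
The bracket exceeds $n^{-q-3}$ for large $n$, which proves (i).

*Step 4: removing a fold changes the error by a bounded factor.* From now on $f\in\mathcal F(B,W_0)$, constants may depend on this class, and $n$ is large. Put $\tau=n^{-1/2}\log n$.

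By (2.3), the event $\mathcal E_0=\{\max_i\Lambda_n(X_i)\le Bn\}$ has probability at least $1-n^{-2}$. Given $\mathcal E_0$, the observations are i.i.d. with a density at most $2B$. Write $\mathbb E^\circ$ for this conditional expectation.

Fix $h$ and let $\xi_i=K_{\cdot,h}(X_i)-\omega_h(X_i)f$, so that $\delta_n^h-f=\sum_i\xi_i/\sum_i\omega_h(X_i)$. On $\mathcal E_0$ we have $\|\xi_i\|\le C\sqrt n$. For $u\in L^2(\mathbb T)$, the Cauchy–Schwarz inequality gives
$$
\int_{\mathbb T}\Big(\int_{\mathbb T}K_{x,h}(z)u(x)\,dx\Big)^2dz\le\bar\kappa\|u\|^2 .
$$
Hence $\mathbb E^\circ\langle u,\xi_1\rangle^2\le C\|u\|^2$.

We use Talagrand's inequality in the two-sided form of Massart [13]. For a separable Hilbert space it reads as follows. Let $\eta_i$ be independent and centered, with $\|\eta_i\|\le b$ and $\sup_{\|u\|\le1}\sum_i\mathbb E\langle u,\eta_i\rangle^2\le s^2$. Then $Z=\|\sum_i\eta_i\|$ satisfies, for a universal constant $C$ and all $t>0$,
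$$
\mathbb P\Big(|Z-\mathbb EZ|>\tfrac12\mathbb EZ+C(s\sqrt t+bt)\Big)\le2e^{-t}.
$$

Put $\mu=\mathbb E^\circ\xi_1$, $N=n^{-1}\sum_i(\xi_i-\mu)$ and $e_h=\|\mu\|+\mathbb E^\circ\|N\|$. Apply the inequality with $t=\ell$ to the whole sample and to the complement of each fold. By Jensen's inequality, a centered subsum has expected norm at most that of the full sum. So each of these averages of the $\xi_i$ has norm at most $C(e_h+\tau)$, and $\|N\|\ge\frac12\mathbb E^\circ\|N\|-C\tau$.

Bernstein's inequality gives $|\langle\mu,N\rangle|\le C\|\mu\|\tau$, except with probability $2e^{-\ell}$. In that case
$$
\|\mu+N\|^2\ge\tfrac12\|\mu\|^2+\|N\|^2-C\tau^2 .
$$

By Hoeffding's inequality, except with exponentially small probability, the whole sample and the complement of each fold have a proportion at least $1/(2B)$ of their points in $W_0\subseteq W_n$. By (2.2), the corresponding averages of $\omega_h(X_i)$ then lie in $[c,\bar\kappa]$.

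Taking a union bound over $h$ and $v$, we obtain an event $\mathcal E\subseteq\mathcal E_0$ with $\mathbb P_f(\mathcal E^c)\le Cn^{-2}$. On $\mathcal E$, the bounds of the last paragraph and (5.6) hold, and for all $h$ and $v$,
$$
\max\{\|\delta_v^h-f\|,\|\delta_n^h-f\|\}\le C(e_h+\tau),\qquad e_h\le C(\|\delta_n^h-f\|+\tau). \tag{5.9}
$$

*Step 5: the truncation is negligible.* Let $F(x)$ be the average of $K_{x,h}(X_i)$ over $i\notin J_v$, and let $\nu(x)=\mathbb E^\circ F(x)$. Then $\nu\le2B$ and $\int\nu\le\bar\kappa$. On $\mathcal E_0$ the average has at least $n/2$ terms, each at most $Bn$. Using $e^t\le1+2t$ on $[0,1]$, we get
$$
\mathbb E^\circ\big[e^{F(x)/(2B)}-1\big]\le e^{\nu(x)/B}-1\le C\nu(x).
$$
On $\mathcal E$ we have $\delta_v^h\le CF$, and so $(\delta_v^h-M)_+^2\le Ce^{-cM}(e^{F/(2B)}-1)$. Integrating in $x$ and summing over $h\in H_n$ gives
$$
\mathbb E_f\big[\mathbf 1_{\mathcal E}\|(\delta_v-M)_+\|^2\big]\le Cn^ae^{-cM}\le n^{-2}.
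$$

Now $\delta_v-\varphi_v=\gamma_v+(\delta_v-M)_+$. Since $f\le B\le M$, the risk of $\gamma_v$ is at most $R(g_{m_n},f)$. Put
$$
\mathcal J=\frac1{V-1}\sum_v\|\delta_v-\varphi_v-f\|^2 .
$$
The inequality $(x+y)^2\le(1+1/M)x^2+(1+M)y^2$ gives
$$
\mathbb E_f[\mathbf 1_{\mathcal E}\mathcal J]\le\Big(1+\frac C{\log n}\Big)R(g_{m_n},f)+\frac Cn . \tag{5.10}
$$

*Step 6: proof of (ii).* By convexity, $\|\delta_n-\varphi-f\|^2\le\mathcal J$. This bounds the loss of $\delta_n^{\mathcal S}$ on $\mathcal S$.

On $\mathcal E\setminus\mathcal S$, at least $V$ observations lie in $W_n$, so $T_n>0$. By (5.9),
$$
\sum_v\theta_v\|\varphi_v\|^2\le2\sum_v\theta_v\|\delta_v-f\|^2+2\mathcal J\le C\big(\|\delta_n-f\|^2+\tau^2+\mathcal J\big).
$$
Then (5.7) and (5.6) give
$$
\|\delta_n-f\|^2\le\mathcal J+\frac CM\big(\|\delta_n-f\|^2+\tau^2+\mathcal J\big)+\frac{C\log^4n}n .
$$
Rearranging, we find that everywhere on $\mathcal E$,
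$$
\|\delta_n^{\mathcal S}-f\|^2\le(1+C/M)\,\mathcal J+Cn^{-1}\log^4n .
$$

For every sample, $\|\delta_n^h\|^2\le\bar\kappa\max_i\Lambda_n(X_i)$ and $\|\varphi\|^2\le M(\bar\kappa+1)$. By (2.3), the contribution of $\mathcal E^c$ to the risk of $\delta_n^{\mathcal S}$, or of any $\delta_n^h$, is therefore at most $Cn\,\mathbb P_f(\mathcal E^c)+C/n\le C/n$. The same bound on the norm gives $R(\delta_n^{W_n},f)\le R(\delta_n,f)\le Cn$. Combining these facts with (5.10) and (5.8) proves (ii).

Finally, (5.9) gives $R(\delta_n^h,f)\le C(e_h^2+\tau^2)$ and $\min_he_h^2\le C\{R(\delta_n,f)+\tau^2\}$. This yields the inequality used in Section 4:
$$
\min_{h\in H_n}R(\delta_n^h,f)\le C\,R(\delta_n,f)+Cn^{-1}\log^2n. \tag{5.11}
$$
$\square$

### Proof of Theorem 3.4

*Part (i).* Let $\delta$ be the histogram and $u_j=\mathbf 1_{B_j}/|B_j|$. Suppose that the risk of $\delta+g$ is nowhere larger than that of $\delta$. We show, by induction on the size of a finite set $J$, that $g=0$ for almost all samples whose occupied cells are exactly those indexed by $J$.

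Take $f=\sum_{j\in J}p_ju_j$. Given the vector $N$ of cell counts, the law of the sample does not depend on $p$. Put $a_N=\mathbb E[\|g\|^2\mid N]$ and $b_{N,j}=\mathbb E[\langle g,u_j\rangle\mid N]$. These are finite because the risks are finite. By the induction hypothesis, the difference of the risks is
$$
\sum_{N:\ \text{all }N_j\ge1}\binom nN\prod_{j\in J}p_j^{N_j}\Big\{a_N+2\sum_{j\in J}b_{N,j}\Big(\frac{N_j}n-p_j\Big)\Big\}\le0 .
$$
If $|J|=1$, this says that $a_N=0$. Otherwise, integrate over the simplex against $\prod_jp_j^{-1}\,dp$. The Dirichlet law with parameter $N$ has mean $N/n$, so the linear terms vanish. Thus every $a_N$ is zero, which completes the induction.

*Part (ii).* Sufficiency follows from (i). Conversely, suppose that $\delta$ is admissible. Fix all observations except the third, and define $P$ as at the start of this section.

Choose $\psi:\mathbb T\to(0,1]$ with $\int\psi\le1$. Apply Lemma 3.1 with
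$$
\pi=\frac{\psi(y_1)\psi(y_2)\psi(y_3)}{2(1+\Sigma)^3},\qquad\Sigma=\sum_{i\ne j}P_{ij}^2 .
$$
Since $|S|\le\Sigma$ and $|D|\le\Sigma^{3/2}$, all the integrals converge and $A$ is bounded. Put $G=\frac12\iint\pi D^2\,dy_2\,dy_3$. As $\int\pi S^2\,dy_3\le1/2$, the Cauchy–Schwarz inequality gives $\|A(y_1,\cdot)\|^2\le G$. Hence $\|\delta-A\|^2\le\|\delta\|^2-G$, and (3.1) applies.

There is a strictly positive $f\in\mathcal F$ under which $\|K_\cdot(X_1)\|^2/\omega(X_1)^2$ is integrable, and $R(\delta,f)$ is finite at this $f$. Admissibility therefore forces $D=0$ almost everywhere.

By (5.1), for almost every $(y_1,y_2,y_3)$, we have $\Delta(\sum_{i\ne3}v(x_i))=0$ for almost all $(x_i)$. Take differences in $x_1$ and in $x_2$, which is possible because $n\ge3$. It follows that $\mathcal B$ vanishes on $\mathcal L\times\mathcal L$, where $\mathcal L$ is the smallest linear space containing almost all the vectors $v(z)-v(z')$. Thus $Q=0$ on $\mathcal L$.

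A linear form $\sum_jl_jw_j$ vanishes on $\mathcal L$ exactly when $\sum_jl_jK_j$ is almost everywhere constant. This constant must be zero, since the $K_j$ are integrable and $\mathbb T$ is unbounded.

Suppose that $K_2\ne K_1$ and $K_3\ne K_1$ in $L^1$. Distinct pdfs are not proportional, so neither $w_2$ nor $w_3$ vanishes identically on $\mathcal L\cap\{w_1=0\}$. Hence some $w\in\mathcal L$ has $w_1=0$ and $w_2w_3\ne0$. By (5.2), $\beta_1=0$, that is, $K_1(y_2)=K_1(y_3)$.

Consequently, for almost every $y$, the function $K_y$ is almost everywhere constant outside the class $[y]=\{x:K_x=K_y\}$. This class has finite length, because $\kappa(z)\ge|[y]|\,K_y(z)$ almost everywhere. So the constant is zero, $K_y$ is carried by $[y]$, and $|[y]|>0$. Up to a null set, the classes form a countably infinite partition $(B_j)$, and for $x\in B_j$ the kernel $K_x$ is a pdf $k_j$ carried by $B_j$.

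Finally, take $y_1,y_2\in B_j$ and $y_3\notin B_j$. Then $\mathcal L=\{w_1=w_2\}$, and on this plane
$$
Q(w)=(\beta_1+\beta_2)w_1w_3+\beta_3w_1^2 .
$$
So $0=\beta_1+\beta_2=k_j(y_1)-k_j(y_2)$ for almost all $y_1,y_2\in B_j$. Therefore $k_j=\mathbf 1_{B_j}/|B_j|$, and $K$ is a histogram kernel. $\square$

## References

[1] BERTI, P., DREASSI, E., LEISEN, F., PRATELLI, L. and RIGO, P. (2023). Kernel based Dirichlet sequences. *Bernoulli* **29** 1321–1342.

[2] BERTIN, K., GENEST, C., KLUTCHNIKOFF, N. and OUIMET, F. (2023). Minimax properties of Dirichlet kernel density estimators. *Journal of Multivariate Analysis* **195** 105158.

[3] BROWN, L. D. (1981). A complete class theorem for statistical problems with finite sample spaces. *Annals of Statistics* **9** 1289–1300.

[4] BROWN, L. D. and FARRELL, R. H. (1985). All admissible linear estimators of a multivariate Poisson mean. *Annals of Statistics* **13** 282–294.

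[5] CLINE, D. B. H. (1988). Admissible kernel estimators of a multivariate density. *Annals of Statistics* **16** 1421–1427.

[6] COHEN, A. (1966). All admissible linear estimates of the mean vector. *Annals of Mathematical Statistics* **37** 458–463.

[7] EATON, M. L. (1992). A statistical diptych: admissible inferences, recurrence of symmetric Markov chains. *Annals of Statistics* **20** 1147–1179.

[8] ERDŐS, P. (1964). On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics* **2** 183–190.

[9] ESSTAFA, Y., KOKONENDJI, C. C. and NGÔ, T.-B.-T. (2023). New developments on (non-)normalized continuous associated-kernel density estimators. Preprint hal-04112846.

[10] GLAD, I. K., HJORT, N. L. and USHAKOV, N. G. (2003). Correction of density estimators that are not densities. *Scandinavian Journal of Statistics* **30** 415–427.

[11] JOHNSON, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Annals of Mathematical Statistics* **42** 1579–1587.

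[12] KOLMOGOROV, A. N. (1936). Zur Theorie der Markoffschen Ketten. *Mathematische Annalen* **112** 155–160.

[13] MASSART, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability* **28** 863–884.

[14] OUIMET, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

[15] RIGOLLET, P. and TSYBAKOV, A. B. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics* **16** 260–280.

[16] SARIEV, H. and SAVOV, M. (2023). Characterization of exchangeable measure-valued Pólya urn sequences. arXiv:2305.10083.

[17] WEST, M. (1991). Kernel density estimation and marginalization consistency. *Biometrika* **78** 421–425.
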